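\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\vmax}{\overline{v}}
\newcommand{\vmin}{\underline{v}}
\newcommand{\kmax}{\overline{k}}
\newcommand{\kmin}{\underline{k}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\HRule}{\noindent\rule{\linewidth}{0.3mm}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{Short Proofs of the Regret Bounds for Continuous\\ Assortment Optimization with Logit Choice Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textit{Abstract.} Peeters, den Boer and Mandjes studied a seller who learns which subset of the unit interval to offer to customers with logit choice probabilities. They showed that the optimal regret after $T$ periods has order $\log T$ without a capacity constraint, and order $T^{2/3}$, up to a logarithmic factor, with one. We give short, self-contained proofs of all four bounds that make up this result, for the same policies and the same parameter choices. The proofs share one algebraic identity, and both lower bounds come from one Cauchy--Schwarz estimate. No earlier regret bound is invoked. The logarithmic upper bound turns out to need no smoothness of the preference function, and the $T^{2/3}$ lower bound extends from capacities at most $1/4$ to all capacities below $1$.

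\section{Introduction}

\subsection{Background and motivation}
When a product attribute can be varied continuously, an assortment is a subset of an interval. \citet{PBM}, henceforth PBM, introduced a logit model for this situation and asked how much revenue is lost by having to learn the customers' preferences. Their main result is a dichotomy: the loss grows logarithmically if assortments are unrestricted, and essentially as $T^{2/3}$ if their volume is limited. It consists of an upper and a lower bound in each case, which are Theorems 1--4 of PBM. We keep that numbering.

The original proofs use four separate sets of tools, and one of them relies on a substantial theorem about discrete assortments. The purpose of this paper is to derive the whole dichotomy from first principles in a few pages.

\subsection{Contributions}
The simplifications are the following.
\begin{quotation}
\noindent$\circ$ The largest concerns the $T^{2/3}$ lower bound. PBM use overlapping Gaussian bumps, Kullback--Leibler estimates between neighboring instances, a double count over subsets, and a numerical check that the resulting constant is positive. We attach random signs to a single wave and compare every instance with the same baseline. Under the baseline, the offered set is exponentially unlikely to correlate with the signs, and the change of measure cannot make up for this. The argument does not require the capacity to be small.

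\noindent$\circ$ The same change of measure gives the logarithmic lower bound, once instances are indexed by their optimal revenue. The Van Trees inequality, the Fisher information, the auxiliary observations and the implicit function theorem all drop out.

\noindent$\circ$ For the capacitated upper bound, PBM characterize the optimal assortment, prove three discretization estimates, and then cite the main theorem of \citet{AAGZ}. We combine discretization and optimism in one inequality that needs no knowledge of the optimal assortment. A one-sided tail bound and a variance bound then replace the cited theorem.

\noindent$\circ$ For the logarithmic upper bound, an exact formula for the loss replaces the second-derivative analysis and its boundary case, and a telescoping sum replaces the induction.
\end{quotation}

\subsection{Organization of the paper}
Section \ref{sec:lit} attributes the ideas we use, and Section \ref{sec:model} gives the model and our only lemma. Sections \ref{sec:uncap} and \ref{sec:cap} state and explain the bounds without and with a capacity constraint. Section \ref{sec:disc} concludes. Complete proofs are in Appendices A--C.

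\section{Literature}\label{sec:lit}
The closest work is PBM, which contains the only earlier proofs of the four theorems that we know of. The model and both policies are theirs. We also retain their hard instances for the uncapacitated problem (constant preference functions), their baseline $v_0$ for the capacitated problem, and their mean-square recursion, which follows \citet{BCZ}. The loss formula \eqref{eq:loss} occurs in their proof of Theorem 2; we apply it to Theorem 1 as well. Solving such recursions by weighted telescoping is familiar from stochastic gradient methods \citep[e.g.,][]{LSB}.

For the discrete multinomial logit (MNL) model, the linearization \eqref{eq:id} is standard \citep{RSS}. Epochs, geometric purchase counts and the optimism argument are due to \citet{AAGZ}, and our proof of Theorem 3 follows their outline. They bound the estimation error on both sides with high probability. We need only the lower tail, which for nonnegative variables is controlled by the second moment \citep{Maurer}. The neighboring-instance argument that PBM adapt is that of \citet{CW}. Later, \citet{PBa} extended the capacitated discrete lower bound to arbitrary revenues, and \citet{PBb} analyzed stochastic approximation in the discrete model.

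The principles behind our lower bounds are known in statistics. Grid perturbations with arbitrary signs are a standard construction \citep{Tsybakov}. Weighing a small prior probability of success against a divergence from one reference law is the generalized Fano method. See \citet{CGZ}, who include the chi-square version, and \citet{CFHQRX} for interactive problems. Integrating a two-point test over shifts of the parameter, as we do for Theorem 2, is the idea of the bounds that originate with \citet{ZZ}. Our contribution is to set up the assortment problem so that these principles apply with almost no computation.

\section{Model}\label{sec:model}
Products are the points of $[0,1]$. For a capacity $c\in(0,1]$, let $\cS$ be the family of Borel sets $S\subseteq[0,1]$ with $\vol(S)\le c$. The known revenue function $w:[0,1]\to[0,1]$ is continuously differentiable, with $0<\kmin\le w'\le\kmax$. The preference function $v$ is unknown. Integrals are with respect to Lebesgue measure, and we write $v(S):=\int_S v$ and $y_+:=\max\{y,0\}$.

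A customer who is offered $S$ makes a choice $X^S\in S\cup\{\emptyset\}$, where $\emptyset$ means no purchase:
\[
\P(X^S\in A)=\frac{v(A)}{1+v(S)}\quad(A\subseteq S),\qquad \P(X^S=\emptyset)=\frac1{1+v(S)}.
\]
Put $w(\emptyset):=0$. The expected revenue, the optimal revenue and the loss are
\[
r(S,v):=\frac{\int_S vw}{1+v(S)},\qquad \varrho^*:=\sup_{S\in\cS}r(S,v),\qquad d(S,v):=\varrho^*-r(S,v)\in[0,1].
\]
A policy $\pi$ selects $S_t\in\cS$ as a measurable function of the earlier choices $X_1,\dots,X_{t-1}$. Given the past, $X_t$ has the law of $X^{S_t}$. With $\P_v$ and $\E_v$ denoting probability and expectation under $v$, the worst-case regret is
\[
\Delta_\pi(T):=\sup_{v\in\cV}\ \sum_{t=1}^T\E_v\,d(S_t,v).
\]
The class $\cV$ is that of PBM, with their uniform derivative bound named $L$.

\begin{assumption}\label{A1}
$\cV$ consists of all differentiable $v$ with $\vmin\le v\le\vmax$ and $|v'|\le L$. Here $0<\vmin<\vmax$, $0\le L<\infty$, and $\vmax>w(0)/\int_0^1(w-w(0))$.
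\end{assumption}

Constants may depend on $c$, $w$, $\vmin$, $\vmax$, $L$ and the step-size parameters $\alpha,\beta$ below, but not on $v$ or $T$. Put $M:=1+\vmax$, so that $1\le 1+v(S)\le M$. Clearing the denominator of $r$ gives, for every real $\varrho$,
\begin{equation}\label{eq:id}
\big(1+v(S)\big)\big(r(S,v)-\varrho\big)=\int_S v\,(w-\varrho)\;-\;\varrho .
\end{equation}
The following lemma limits how well a policy can distinguish two preference functions.

\begin{lemma}\label{lem}
Let $u,v\in\cV$ satisfy $|u/v-1|\le\epsilon\le\frac12$. For every policy and every event $A$ determined by $X_1,\dots,X_t$,
\[
\P_u(A)^2\le e^{4t\epsilon^2}\,\P_v(A).
\]
\end{lemma}

\section{Uncapacitated continuous assortment optimization}\label{sec:uncap}
Throughout this section $c=1$. The theorems are proved in Appendix B.

\subsection{Full information optimal solution}\label{sec:full}
Let $W_\varrho:=\{x\in[0,1]:w(x)\ge\varrho\}$ and $F(\varrho):=\int_0^1v\,(w-\varrho)_+$. The function $F$ is continuous and non-increasing with $F(0)\ge0=F(1)$, so it has a unique fixed point $\varrho\in[0,1]$. At that point \eqref{eq:id} reads
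\[
\big(1+v(S)\big)\big(\varrho-r(S,v)\big)=F(\varrho)-\int_Sv\,(w-\varrho)=\int_{S\triangle W_\varrho}v\,|w-\varrho|,
\]
where $\triangle$ is the symmetric difference. The right side is nonnegative and vanishes at $S=W_\varrho$. Hence the fixed point is $\varrho^*$, and
\begin{equation}\label{eq:loss}
d(S,v)=\frac1{1+v(S)}\int_{S\triangle W_{\varrho^*}}v\,|w-\varrho^*|.
\end{equation}

\subsection{A policy for incomplete information}
PBM track the fixed point by stochastic approximation.

\HRule
\begin{center}\texttt{Stochastic Approximation Policy SAP}$(\alpha,\beta)$\end{center}
\noindent\texttt{1.} Start from any $\varrho_1\in[0,1]$, and let $a_t:=\alpha/(t+\beta)$.\\
\texttt{2.} In period $t$, offer $S_t:=W_{\varrho_t}$ and set $\varrho_{t+1}:=\varrho_t+a_t\big(w(X_t)-\varrho_t\big)$.

\HRule

\subsection{Regret upper bound}
\begin{theorem}\label{th1}
Let $\pi$ be {\rm SAP}$(\alpha,\beta)$ with $\alpha\ge\vmax+1$ and $\beta\ge\alpha-1$. There is a constant $\overline C$ such that $\Delta_\pi(T)\le\overline C\log T$ for all $T\ge2$.
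\end{theorem}

Suppose the threshold is off by $\xi$. In \eqref{eq:loss}, both the integrand and the length of the domain are then $O(|\xi|)$, so the loss is $O(\xi^2)$. Monotonicity of $F$ pulls $\varrho_t$ towards $\varrho^*$ and makes the mean squared error $O(1/t)$. The proof uses no property of $v$ other than measurability and $0\le v\le\vmax$.

\subsection{Regret lower bound}
\begin{theorem}\label{th2}
There is a constant $\underline C>0$ such that $\Delta_\pi(T)\ge\underline C\log T$ for all policies $\pi$ and all $T\ge2$.
\end{theorem}

Take two instances with optimal revenues $\varrho$ and $\varrho+h$. Products whose revenue lies in between should be offered in the first instance and withheld in the second, so any assortment loses order $h^2$ in one of them. For $h$ of order $t^{-1/2}$, Lemma \ref{lem} prevents the seller from reliably telling the two apart by period $t$. Averaging over $\varrho$ allows these losses to be added over $t$.

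\section{Capacitated continuous assortment optimization}\label{sec:cap}
Now let $0<c<1$. For an integer $N$, partition $[0,1]$ into consecutive intervals $B_1,\dots,B_N$ of length $1/N$, called bins. The theorems are proved in Appendix C.

\subsection{A policy for incomplete information}
PBM run the algorithm of \citet{AAGZ} on the bins. Write
\[
K:=\lfloor cN\rfloor,\qquad v_i:=v(B_i),\qquad w_i:=N\int_{B_i}w,\qquad \psi(z,\lambda):=z+\sqrt{z\lambda}+\lambda .
\]
The policy keeps an index $U_i$ that is meant to exceed the unknown $v_i$.

\HRule
\begin{center}\texttt{Discretized Upper Confidence Bounds DUCB}$(N)$\end{center}
\noindent\texttt{1.} Set $U_i:=1$ for all $i$. Repeat the next two steps for the epochs $\ell=1,2,\dots$\\
\texttt{2.} With a fixed rule for ties, choose $D\subseteq\{1,\dots,N\}$ with $|D|\le K$ to maximize
\begin{equation}\label{eq:obj}
\frac{\sum_{i\in D}U_iw_i}{1+\sum_{i\in D}U_i}.
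\end{equation}
Offer $\bigcup_{i\in D}B_i$ until a customer makes no purchase. This ends the epoch.\\
\texttt{3.} For each $i\in D$, let $n$ be the number of epochs in which $B_i$ has been offered. Let $Z_{i,1},\dots,Z_{i,n}$ count the purchases from $B_i$ in these epochs, and let $\bar Z_{i,n}$ be their average. Set
\[
U_i:=\psi\Big(\bar Z_{i,n},\ \frac{48\log(\sqrt N\ell+1)}{n}\Big).
\]
\HRule

\subsection{Regret upper bound}
\begin{theorem}\label{th3}
Let $\gamma:=\max\{\vmax,1/c+1\}$. There is a constant $\overline C$ such that, for all $T\ge2$, the policy $\pi={\rm DUCB}(\lfloor\gamma T^{1/3}\rfloor)$ satisfies
\[
\Delta_\pi(T)\le\overline C\,T^{2/3}(\log T)^{1/2}.
\]
\end{theorem}

As long as $U_i\ge v_i$ for all $i$, the loss in a period is at most $O(1/N)$ plus the total overestimate on the offered bins, divided by $1+v(S_t)$. Since $1/(1+v(S_t))$ is the probability that the epoch ends, each overestimate is charged once per epoch. Only its expectation is then needed.

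\subsection{Regret lower bound}
The problem is hard whenever the class leaves room around a preference function for which all sets of volume $c$ earn the same revenue.

\begin{theorem}\label{th4}
Suppose that, for some $s\in(0,w(0))$, the function
\[
v_0(x):=\frac{s}{c\,(w(x)-s)}
\]
satisfies $\vmin<v_0<\vmax$ and $|v_0'|<L$ on $[0,1]$. Then there is a constant $\underline C>0$ such that $\Delta_\pi(T)\ge\underline C\,T^{2/3}$ for all policies $\pi$ and all $T\ge1$.
\end{theorem}

We perturb $v_0$ on each bin by a wave with a random sign and an amplitude of order $1/N$. An assortment loses order $1/N$ unless it correlates with the signs. If the data come from $v_0$, such a correlation has probability $e^{-\Omega(N)}$. Passing to the perturbed function by Lemma \ref{lem} costs a factor $e^{O(T/N^2)}$. When $N$ is a large multiple of $T^{1/3}$ the first exponent dominates, and the regret is at least of order $T/N$.

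\begin{remark}
Theorem \ref{th4} contains Theorem 4 of PBM. They take $c\le\frac14$, $s=0.8c$, $w(x)=s+(1-s)/(2-x)$, $\vmin<0.79$ and $\vmax\ge4$. Then $v_0(x)=0.8(2-x)/(1-s)$ lies in $[0.8,2]$ and has constant negative slope. They leave $L$ implicit, but need it large enough to admit their perturbed functions. Among these is one that exceeds $v_0$ at an interior point and is at most $v_0$ at $x=1$, so the mean value theorem forces $L>|v_0'|$. More generally, our hypothesis holds for any $c<1$ and any $w$ with $w(0)>0$, once $\vmin$ is small enough and $\vmax$ and $L$ are large enough.
\end{remark}

\section{Discussion}\label{sec:disc}
Lemma \ref{lem} accounts for both rates. Without a capacity constraint one number has to be learned. The seller remains uncertain about it while $t\epsilon^2$ is bounded, and pays order $\epsilon^2$ per period. With the constraint there are $N$ signs to learn, and smoothness allows $N$ to be of order $1/\epsilon$. The uncertainty then lasts until $t\epsilon^2$ is of order $N$, and costs order $\epsilon$ per period. We have not optimized constants, and the factor $(\log T)^{1/2}$ between Theorems \ref{th3} and \ref{th4} remains as in PBM.

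\begin{thebibliography}{99}\small
\bibitem[Agrawal et~al.(2019)]{AAGZ} S.~Agrawal, V.~Avadhanula, V.~Goyal, and A.~Zeevi. MNL-Bandit: A dynamic learning approach to assortment selection. \emph{Operations Research}, 67(5):1453--1485, 2019.

\bibitem[Broadie et~al.(2011)]{BCZ} M.~Broadie, D.~Cicek, and A.~Zeevi. General bounds and finite-time improvement for the Kiefer--Wolfowitz stochastic approximation algorithm. \emph{Operations Research}, 59(5):1211--1224, 2011.

\bibitem[Chen et~al.(2024)]{CFHQRX} F.~Chen, D.~J. Foster, Y.~Han, J.~Qian, A.~Rakhlin, and Y.~Xu. Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability. arXiv:2410.05117, 2024.

\bibitem[Chen et~al.(2016)]{CGZ} X.~Chen, A.~Guntuboyina, and Y.~Zhang. On Bayes risk lower bounds. \emph{Journal of Machine Learning Research}, 17, 2016. arXiv:1410.0503.

\bibitem[Chen and Wang(2018)]{CW} X.~Chen and Y.~Wang. A note on a tight lower bound for capacitated MNL-bandit assortment selection models. \emph{Operations Research Letters}, 46, 2018. arXiv:1709.06109.

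\bibitem[Hoeffding(1963)]{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Lacoste-Julien et~al.(2012)]{LSB} S.~Lacoste-Julien, M.~Schmidt, and F.~Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

\bibitem[Maurer(2003)]{Maurer} A.~Maurer. A bound on the deviation probability for sums of non-negative random variables. \emph{Journal of Inequalities in Pure and Applied Mathematics}, 4(1), 2003.

\bibitem[Peeters and den Boer(2022a)]{PBa} Y.~Peeters and A.~V. den Boer. A regret lower bound for assortment optimization under the capacitated MNL model with arbitrary revenue parameters. \emph{Probability in the Engineering and Informational Sciences}, 36(4):1266--1274, 2022a.

\bibitem[Peeters and den Boer(2022b)]{PBb} Y.~Peeters and A.~V. den Boer. Stochastic approximation for uncapacitated assortment optimization under the multinomial logit model. \emph{Naval Research Logistics}, 69(7):927--938, 2022b.

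\bibitem[Peeters, den Boer and Mandjes(2022)]{PBM} Y.~Peeters, A.~V. den Boer, and M.~Mandjes. Continuous assortment optimization with logit choice probabilities and incomplete information. \emph{Operations Research}, 70(3):1613--1628, 2022. arXiv:1807.06497. We refer to the manuscript dated March 14, 2021.

\bibitem[Rusmevichientong et~al.(2010)]{RSS} P.~Rusmevichientong, Z.-J.~M. Shen, and D.~B. Shmoys. Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. \emph{Operations Research}, 58(6):1666--1680, 2010.

\bibitem[Tsybakov(2009)]{Tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Ziv and Zakai(1969)]{ZZ} J.~Ziv and M.~Zakai. Some lower bounds on signal parameter estimation. \emph{IEEE Transactions on Information Theory}, 15(3):386--391, 1969.
\end{thebibliography}

\section*{Appendix A: Mathematical proofs of Section \ref{sec:model}}

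\subsubsection*{Proof of Lemma \ref{lem}.}
Let $f:=u/v$ on $[0,1]$ and $f(\emptyset):=1$. For a fixed $S$ we have $\E_vf(X^S)=(1+u(S))/(1+v(S))$, so the likelihood ratio of one choice is $f(X^S)/\E_vf(X^S)$. As $|f-1|\le\epsilon$, its second moment under $v$ is
\[
1+\frac{\mathrm{Var}_vf(X^S)}{(\E_vf(X^S))^2}\le1+\frac{\epsilon^2}{(1-\epsilon)^2}\le e^{4\epsilon^2}.
\]
The likelihood ratio $H$ of $X_1,\dots,X_t$ is a product of $t$ such factors, and successive conditioning gives $\E_vH^2\le e^{4t\epsilon^2}$. By Cauchy--Schwarz, $\P_u(A)^2=(\E_v[H\mathbf 1_A])^2\le\E_v[H^2]\,\P_v(A)$.\hfill$\Box$

\section*{Appendix B: Mathematical proofs of Section \ref{sec:uncap}}

\subsubsection*{Proof of Theorem \ref{th1}.}
Since $a_t\le1$, every $\varrho_t$ lies in $[0,1]$. Put $\xi_t:=\varrho_t-\varrho^*$ and $\delta_t:=\E_v\xi_t^2$. By \eqref{eq:id}, and because $F$ is non-increasing with $F(\varrho^*)=\varrho^*$,
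\[
\xi_t\,\E_v\big[w(X_t)-\varrho_t\,\big|\,\varrho_t\big]=\frac{\xi_t\big(F(\varrho_t)-F(\varrho^*)\big)-\xi_t^2}{1+v(S_t)}\le-\frac{\xi_t^2}{M}.
\]
Square the update $\xi_{t+1}=\xi_t+a_t(w(X_t)-\varrho_t)$ and use $\alpha\ge M$:
\[
\delta_{t+1}\le\Big(1-\frac{2a_t}M\Big)\delta_t+a_t^2\le\Big(1-\frac1{t+\beta}\Big)^2\delta_t+\frac{\alpha^2}{(t+\beta)^2}.
\]
Thus $(t-1+\beta)^2\delta_t$ increases by at most $\alpha^2$ per period, and so is at most $\beta^2+(t-1)\alpha^2$. As $\beta>0$, this gives $\delta_t\le(\alpha^2+\beta)/(t-1+\beta)$.

The set $W_{\varrho_t}\triangle W_{\varrho^*}$ has volume at most $|\xi_t|/\kmin$, and $|w-\varrho^*|\le|\xi_t|$ on it. By \eqref{eq:loss}, $d(S_t,v)\le\vmax\,\xi_t^2/\kmin$. Summing over $t$,
\[
\Delta_\pi(T)\le\frac{\vmax\,(\alpha^2+\beta)}{\kmin}\Big(\frac1\beta+1+\log T\Big),
\]
which is at most a constant times $\log T$ for $T\ge2$.\hfill$\Box$

\subsubsection*{Proof of Theorem \ref{th2}.}
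\noindent$\rhd$ Step 1: the instances. For $\varrho\in[w(0),w(1))$ let
\[
\theta(\varrho):=\frac{\varrho}{\int_0^1(w-\varrho)_+}.
\]
By Section \ref{sec:full}, the constant preference function $\theta(\varrho)$ has optimal revenue $\varrho$. The map $\theta$ is locally Lipschitz, starts below $\vmax$ by Assumption \ref{A1}, and increases to infinity. So there is an interval $J=[a,a+2b]\subset(w(0),w(1))$, with $b>0$, on which $\vmin\le\theta\le\vmax$. There is also an $\eta\in(0,b]$ such that
\begin{equation}\label{eq:lip}
\Big|\frac{\theta(\varrho')}{\theta(\varrho)}-1\Big|\le\frac{|\varrho'-\varrho|}{2\eta}\qquad(\varrho,\varrho'\in J).
\end{equation}
Write $\P_\varrho$ for the law under $\theta(\varrho)$, and $g_t(\varrho)$ for the expected loss in period $t$ under $\theta(\varrho)$.

\medskip\noindent$\rhd$ Step 2: one period. Fix $t\ge1$ and $\varrho\in[a,a+b]$, and put $h:=\eta/\sqrt t$. The set
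\[
G:=\{x:\varrho+h/3\le w(x)\le\varrho+2h/3\}
\]
has volume at least $h/(3\kmax)$ and lies in $W_\varrho\setminus W_{\varrho+h}$. Let $A$ be the event that $S_t$ omits at least half of $G$. By \eqref{eq:loss}, the loss under $\theta(\varrho)$ on $A$, and the loss under $\theta(\varrho+h)$ on the complement of $A$, are each at least
\[
\frac{\vmin}M\cdot\frac h3\cdot\frac h{6\kmax}=\frac\kappa t,\qquad\text{where }\kappa:=\frac{\vmin\,\eta^2}{18M\kmax}.
\]
Let $p:=\P_{\varrho+h}(A)$. By \eqref{eq:lip}, Lemma \ref{lem} applies with $\epsilon=1/(2\sqrt t)$ and gives $\P_\varrho(A)\ge p^2/e$. Since $p^2/e+1-p$ decreases on $[0,1]$,
\[
g_t(\varrho)+g_t(\varrho+h)\ge\frac\kappa t\Big(\frac{p^2}e+1-p\Big)\ge\frac\kappa{et}.
\]

\noindent$\rhd$ Step 3: averaging. Integrating over $\varrho\in[a,a+b]$ gives $2\int_Jg_t\ge b\kappa/(et)$. Therefore
\[
\Delta_\pi(T)\ge\frac1{2b}\int_J\sum_{t=1}^Tg_t\ge\frac\kappa{4e}\log T.\tag*{$\Box$}
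\]

\section*{Appendix C: Mathematical proofs of Section \ref{sec:cap}}

\subsubsection*{Proof of Theorem \ref{th3}.}
Regret never exceeds $T$, so we may assume $T\ge8$. As $\gamma\ge2$, we then have $N\ge\gamma T^{1/3}/2\ge\max\{\vmax,T^{1/3}\}$. In particular $v_i\le\vmax/N\le1$.

\medskip\noindent$\rhd$ Step 1: the loss under optimistic indices. Put $\delta:=(L+\vmax\kmax+\vmax)/N$. We show that if $U_i\ge v_i$ for all $i$, then the offered set $S=\bigcup_{i\in D}B_i$ satisfies
\begin{equation}\label{eq:opt}
d(S,v)\le2\delta+\frac{\sum_{i\in D}(U_i-v_i)}{1+v(S)}.
\end{equation}
Since $Nv_i$ and $w_i$ are the averages of $v$ and $w$ over $B_i$,
\begin{equation}\label{eq:bin}
\big|v(x)(w(x)-\varrho)-Nv_i(w_i-\varrho)\big|\le\frac{L+\vmax\kmax}N\qquad(x\in B_i,\ 0\le\varrho\le1).
\end{equation}
Let $h_i:=v_i(w_i-\varrho^*)\le\vmax/N$. Let $D^*$ index the $K$ largest positive $h_i$, or all positive $h_i$ if there are fewer. For any $S'\in\cS$, the fractions $p_i:=N\vol(S'\cap B_i)\in[0,1]$ sum to at most $K+1$. Hence
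\[
\int_{S'}v\,(w-\varrho^*)\le\sum_{i=1}^Np_ih_i+\frac{L+\vmax\kmax}N\le\sum_{i\in D^*}h_i+\delta .
\]
By \eqref{eq:id}, the supremum of the left side over $S'$ is $\varrho^*$. So $\varrho:=(\varrho^*-\delta)_+$ satisfies
\[
\varrho\le\sum_{i\in D^*}h_i\le\sum_{i\in D^*}U_i(w_i-\varrho).
\]
This says that the objective \eqref{eq:obj} is at least $\varrho$ at $D^*$. The same then holds at the maximizer $D$, that is, $\varrho\le\sum_{i\in D}U_i(w_i-\varrho)$. Now \eqref{eq:id} and \eqref{eq:bin} give
\[
\big(1+v(S)\big)\big(\varrho-r(S,v)\big)=\varrho-\int_Sv\,(w-\varrho)\le\sum_{i\in D}(U_i-v_i)(w_i-\varrho)+\delta .
\]
As $w_i-\varrho\le1$ and $\varrho^*\le\varrho+\delta$, this proves \eqref{eq:opt}.

\medskip\noindent$\rhd$ Step 2: the indices are optimistic. Let the policy run indefinitely. In an epoch that offers $B_i$, disregard all choices outside $B_i\cup\{\emptyset\}$. Each remaining choice is $\emptyset$ with probability $1/(1+v_i)$, independently. So, whatever the history before the epoch, the number of purchases from $B_i$ is geometric, with mean $v_i$ and second moment $v_i+2v_i^2\le3v_i$. For fixed $i$, the counts $Z_{i,1},Z_{i,2},\dots$ are therefore i.i.d. (If $B_i$ is offered only finitely often, continue the sequence with independent copies.)

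From $e^{-x}\le1-x+x^2/2$ for $x\ge0$ we get $\E_ve^{y(v_i-Z_{i,1})}\le e^{3v_iy^2/2}$ for $y\ge0$. Put $\lambda_n:=48\log(\sqrt Nn)/n$. Markov's inequality with $y=\frac13\sqrt{\lambda_n/v_i}$ gives
\[
\P_v\big(\bar Z_{i,n}<v_i-\sqrt{v_i\lambda_n}\big)\le e^{-n\lambda_n/6}=N^{-4}n^{-8}.
\]
The union $\mathcal B$ of these events over all $i$ and $n$ has probability at most $2N^{-3}\le2/T$.

Outside $\mathcal B$, the average $z=\bar Z_{i,n}$ satisfies $v_i-z\le\sqrt{v_i\lambda_n}$. Dividing by $\sqrt{v_i}+\sqrt z$ shows that $\sqrt{v_i}\le\sqrt z+\sqrt{\lambda_n}$, and so
\[
v_i\le z+\sqrt{v_i\lambda_n}\le\psi(z,\lambda_n).
\]
The index computed from $z$ is at least $\psi(z,\lambda_n)$, because $\ell\ge n$. The initial index is $1\ge v_i$. Thus \eqref{eq:opt} holds in every period outside $\mathcal B$.

\medskip\noindent$\rhd$ Step 3: summation. Let $Y_t$ be the value of $\sum_{i\in D}(U_i-v_i)_+$ when $S_t$ is offered. It is determined by the past, and given the past, $X_t=\emptyset$ has probability $1/(1+v(S_t))$. Hence
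\[
\sum_{t=1}^T\E_v\,d(S_t,v)\le T\,\P_v(\mathcal B)+2\delta T+\E_v\sum_{t=1}^TY_t\,\mathbf 1\{X_t=\emptyset\}.
\]
The last sum has at most one nonzero term per epoch. Put $\Lambda:=48\log(\sqrt NT+1)$. Bin $i$ contributes at most $1$ in the first epoch that offers it, and at most $(\psi(\bar Z_{i,n},\Lambda/n)-v_i)_+$ in the $(n+1)$-th, where $n\le T$. Jensen's inequality gives $\E_v|\bar Z_{i,n}-v_i|\le\sqrt{3v_i/n}$ and $\E_v\bar Z_{i,n}^{1/2}\le\sqrt{v_i}$, so
\[
\E_v\big(\psi(\bar Z_{i,n},\Lambda/n)-v_i\big)_+\le\sqrt{\frac{3v_i}n}+\sqrt{\frac{v_i\Lambda}n}+\frac\Lambda n\le2\sqrt{\frac{\vmax\Lambda}{Nn}}+\frac\Lambda n .
\]
Summing over $i\le N$ and $n\le T$,
\[
\Delta_\pi(T)\le2+2\delta T+N+4\sqrt{\vmax\Lambda NT}+N\Lambda(1+\log T).
\]
Since $T^{1/3}\le N\le\gamma T^{1/3}$, $\delta=O(1/N)$ and $\Lambda=O(\log T)$, this is $O(T^{2/3}(\log T)^{1/2})$.\hfill$\Box$

\subsubsection*{Proof of Theorem \ref{th4}.}
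\noindent$\rhd$ Step 1: the instances. The function $\sin^3(2\pi x)$ is positive on $(0,\frac12)$ and odd about $\frac12$. Therefore
\[
m:=\int_0^c\sin^3(2\pi x)\,{\rm d}x=-\int_{1-c}^1\sin^3(2\pi x)\,{\rm d}x>0 .
\]
Put $q:=m/(2M)<1$, $N:=\lceil6T^{1/3}/q^2\rceil$ and $\epsilon:=\eta/N$, where $\eta\in(0,\frac12]$ is fixed below. For $\sigma\in\{-1,1\}^N$ define
\[
\varphi_\sigma(x):=\sigma_i\sin^3(2\pi Nx)\quad(x\in B_i),\qquad v_\sigma:=v_0\,(1+\epsilon\varphi_\sigma).
\]
Both $\varphi_\sigma$ and its derivative vanish at the ends of each bin, so $v_\sigma$ is continuously differentiable. Moreover $|v_\sigma-v_0|\le\eta\vmax$ and $|v_\sigma'-v_0'|\le\eta(L+6\pi\vmax)$. The assumed inequalities for $v_0$ and $v_0'$ are strict on a compact interval. We can thus fix $\eta$, independently of $T$, such that every $v_\sigma$ belongs to $\cV$.

\medskip\noindent$\rhd$ Step 2: a good assortment correlates with the signs. Since $v_0\,(w-s)=s/c$, identity \eqref{eq:id} at $\varrho=s$ reads
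\begin{equation}\label{eq:flat}
\big(1+v_\sigma(S)\big)\big(r(S,v_\sigma)-s\big)=\frac sc\Big(\vol(S)-c+\epsilon\int_S\varphi_\sigma\Big).
\end{equation}
Take the leftmost fraction $c$ of $B_i$ if $\sigma_i=1$, and the rightmost fraction $c$ otherwise. The resulting set has volume $c$, and $\varphi_\sigma$ integrates to $m=2Mq$ over it. By \eqref{eq:flat} it earns at least $s+2s\epsilon q/c$. Also by \eqref{eq:flat}, any $S\in\cS$ with $\int_S\varphi_\sigma\le q$ earns at most $s+s\epsilon q/c$. Such an $S$ therefore has loss $d(S,v_\sigma)\ge s\epsilon q/c$.

\medskip\noindent$\rhd$ Step 3: correlation is unlikely. For a fixed $S$ we have $\int_S\varphi_\sigma=\sum_i\sigma_ib_i$, with $|b_i|\le1/N$ not depending on $\sigma$. The exponential bound of \citet{Hoeffding}, with $\cosh x\le e^{x^2/2}$, shows that the fraction of $\sigma$ with $\int_S\varphi_\sigma>q$ is at most
\[
e^{-Nq^2}\prod_{i=1}^N\cosh(Nqb_i)\le e^{-Nq^2/2}.
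\]
Fix $t\le T$ and let $A_\sigma$ be the event $\int_{S_t}\varphi_\sigma>q$. Applying this bound to each realization of $S_t$ gives $2^{-N}\sum_\sigma\P_{v_0}(A_\sigma)\le e^{-Nq^2/2}$. By Jensen's inequality and Lemma \ref{lem},
\[
\Big(2^{-N}\sum_\sigma\P_{v_\sigma}(A_\sigma)\Big)^2\le e^{4T\epsilon^2}\,2^{-N}\sum_\sigma\P_{v_0}(A_\sigma)\le\exp\Big(\frac T{N^2}-\frac{Nq^2}2\Big)\le e^{T^{1/3}-3T^{1/3}}<\frac14 .
\]
So, for uniformly random $\sigma$, Step 2 shows that each period has loss at least $s\epsilon q/c$ with probability at least $\frac12$. As $N\le7T^{1/3}/q^2$,
\[
\Delta_\pi(T)\ge\frac T2\cdot\frac{s\eta q}{cN}\ge\frac{s\eta q^3}{14c}\,T^{2/3}.\tag*{$\Box$}
\]

\end{document}
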